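# Sharp Thresholds for Multimodality of the Likelihood in Regression with Vector-valued Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian likelihood of a regression with vector-valued outputs and unknown noise covariance can have several local maxima. We determine how many it has in the pooled model with Gaussian design, when the numbers of samples $n$, responses $m$ and coefficients $d$ grow proportionally. For $n\ge m+d$, the number is $\max\{1,\binom{m+d}{m}^{1/2}n^{-(n-m-d)}\}$ up to a factor $e^{o(n)}$. The likelihood becomes unimodal, and alternating minimization converges to its maximizer from every initial point, at the sharp threshold $n=m+d+(1+o(1))\log\binom{m+d}{m}/(2\log n)$. The global maximum changes much more abruptly. For $n<m+d$ it does not exist. For $n=m+d$ it exists but is spurious. One further sample makes it the correct maximum and divides its squared error by $d$. These results assume that the smallest noise eigenvalue is comparable to the harmonic mean of the eigenvalues. The lower bound on the number of maxima holds for every noise covariance.

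## 1 Introduction

When several responses have correlated noise, it is standard to maximize the Gaussian likelihood jointly over the regression coefficients and the noise covariance. The usual method is alternating minimization (AltMin). Jain and Tewari [1] gave a finite sample analysis of AltMin in the pooled model, where $m$ responses share $d$ coefficients. Their starting point is a textbook warning [2] that the maximum likelihood estimator (MLE) need not be unique and that the iteration may fail in small samples.

Their algorithm uses fresh samples at every step, and their benchmark is the estimator that knows the covariance. The likelihood of a single data set is therefore never examined, and two questions about it remain.

First, *how many local maxima does the likelihood have?* Each is a fixed point of AltMin as it is run in practice.

Second, *when is the highest maximum the right one?* Existence of the MLE does not say whether it is the maximum near the true coefficients.

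We answer both questions when $m,d,n$ grow proportionally. Write

$$\Delta=n-m-d,\qquad L=\tfrac12\log\binom{m+d}{m},\qquad \bar\lambda=\frac{m}{\operatorname{tr}(\Sigma_*^{-1})},$$

where $\Sigma_*$ is the noise covariance. Note that $L$ is of order $n$. If $\lambda_{\min}(\Sigma_*)$ is comparable to $\bar\lambda$, then the following holds with high probability.

| Surplus of samples | Local maxima | Error of the MLE |
|---|---|---|
| $\Delta<0$ | likelihood is unbounded | no MLE |
| $\Delta=0$ | $e^{L+o(n)}$ | $(1+o(1))\,d\bar\lambda$ |
| $1\le\Delta\le(1-\epsilon)L/\log n$ | $e^{L+o(n)}\,n^{-\Delta}$ | $(1+o(1))\,d\bar\lambda/(n-m)$ |
| $\Delta\ge(1+\epsilon)L/\log n$ | exactly one | $(1+o(1))\,d\bar\lambda/(n-m)$ |

Thus one surplus sample makes the MLE accurate, while order $n/\log n$ surplus samples are needed to make the likelihood unimodal.

**Illustrative Example.** Take $m=d$ and $\Sigma_*=I$. With $2d$ samples the MLE has error about $d$. With $2d+1$ samples it has error about $1$. In both cases there are $2^{d+o(d)}$ local maxima. The last spurious one disappears at about $2d+d/\log_2d$ samples.

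Here is a heuristic explanation. The likelihood is infinite if, for some choice of coefficients, a linear combination of the $m$ residual series vanishes. The data then appear to contain a noiseless combination of responses, like the one in the opening example of [1]. This is a system of $n$ bilinear equations in $m+d-1$ unknowns, and for $n=m+d-1$ it has about $e^L$ real solutions. Further samples turn each solution into a finite peak. The rest of the log-likelihood has a slope of order $n$, so a peak remains a local maximum only if each new equation holds to within about $1/n$. Each sample therefore divides the number of peaks by about $n$.

**Related Works.** Oberhofer and Kmenta [3] showed that limit points of AltMin are stationary. Chen and Banerjee extended the analysis of [1] to structured coefficients [4] and removed the resampling [5]. These papers bound the error of the iterates under sample size conditions with unspecified constants. They do not count maxima.

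Drton and Richardson [6] showed that a bivariate seemingly unrelated regression can have five stationary points. Drton [7] computed the number of complex stationary points in further small models, including some with shared coefficients. For other Gaussian covariance models, see [8] on regions of concavity and [9] on existence thresholds. We know of no earlier count of the maxima, or sharp threshold for unimodality, for these regressions in growing dimension.

Our upper bound uses the Kac–Rice formula, as in work on spin glasses [10] and empirical risks [11, 12]. There the complexity is governed by ratios such as $n/d$. Here the whole transition occurs at $n=(1+o(1))(m+d)$.

The quantity $e^L$ is, up to a polynomial factor, the known expected number of real solutions of a square Gaussian bilinear system [13, eq. (5.1)]. Subag [14] proved concentration of the number of zeros of polynomial systems on a sphere by second moments. Our lower bounds combine second moments with planting, a device familiar from random constraint satisfaction [15]. We also use a bound on Wishart densities from [16, 17].

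**Notations.** Throughout, $m,d,n\to\infty$ with all their ratios bounded, and $q=n-m$. "W.h.p." means with probability tending to one. Positive constants $C,c$ may change from line to line. They depend only on the bounds on the ratios and on parameters declared to be fixed. We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_{\min}$ for the smallest singular value, and $\operatorname{vol}(A)=\det(A^TA)^{1/2}$. The area of the unit sphere in $\mathbb R^d$ is $|\mathbb S^{d-1}|$.

## 2 The Pooled Model

We observe $n$ independent samples from the model of [1, Section 2.1]:

$$y_i=X_iw_*+\eta_i,\qquad \eta_i\sim\mathcal N(0,\Sigma_*).\tag{1}$$

The rows of $X_i\in\mathbb R^{m\times d}$ are i.i.d. $\mathcal N(0,\Lambda)$ and independent of the noise, and $\Lambda,\Sigma_*\succ0$. We set $\operatorname{Error}(w)=\mathbb E_X\|X(w-w_*)\|^2$. The MLE is the maximizer, over $w$ and $\Sigma\succ0$, of

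$$-\log\det\Sigma-\frac1n\sum_{i=1}^n(y_i-X_iw)^T\Sigma^{-1}(y_i-X_iw).\tag{2}$$

A linear change of $w$ reduces everything to $\Lambda=I$. Let $E=[\eta_1,\dots,\eta_n]$. Let $G_l$ be the $m\times n$ matrix whose $i$-th column is the $l$-th column of $X_i$. With $v=w_*-w$, define

$$G(v)=\sum_{l=1}^dv_lG_l,\qquad R(v)=E+G(v),\qquad f(v)=\tfrac12\log\det R(v)R(v)^T.\tag{3}$$

Then $\operatorname{Error}(w)=m\|v\|^2$.

If $n\ge m+d$, then almost surely $f$ is smooth and tends to infinity with $\|v\|$ (Lemma 10). For fixed $w$, the only stationary point of (2) in $\Sigma$ is its maximizer $RR^T/n$, where the value is $-2f(v)$ plus a constant. So stationary points of (2) correspond to those of $f$, and local maxima of (2) to local minima of $f$.

**Definition 1.** *The covariance $\Sigma_*$ has a noise floor if $\lambda_{\min}(\Sigma_*)\ge c_0\bar\lambda$ for a fixed $c_0>0$.*

This covers bounded condition numbers, polynomially decaying spectra, and factor models $\sigma^2I+BB^T$ with up to $m/2$ factors of arbitrary strength. In particular, the gain $\operatorname{tr}(\Sigma_*)\operatorname{tr}(\Sigma_*^{-1})/m^2$ over ordinary least squares (OLS) found in [1] may be arbitrarily large.

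**Theorem 2** (Result for Local Maxima)**.** *Let $n\ge m+d$ and let $\Sigma_*$ have a noise floor. Then w.h.p. the number $N$ of local maxima of (2) satisfies*

$$\log N=\max\{L-\Delta\log n,\,0\}+o(n).$$

*If $\Delta\log n\ge(1+\epsilon)L$ for a fixed $\epsilon>0$, then w.h.p. (2) has exactly one stationary point. The lower bound on $\log N$ holds for every $\Sigma_*\succ0$.*

**Remarks**: The theorem concerns the typical number of maxima, not only its expectation. Neither the exponent nor the threshold depends on $\Sigma_*$. We do not prove the upper bounds without a noise floor, for example when a few eigenvalues dominate $\operatorname{tr}(\Sigma_*^{-1})$.

The proof rests on three lemmas. Multiplying $E$ and $v$ by the same scalar changes $f$ by a constant, so *whenever a noise floor is assumed we take $\lambda_{\min}(\Sigma_*)=1$.* The first lemma describes the correct maximum.

**Lemma 3.** *Assume the hypotheses of Theorem 2. There is a constant $r>0$ such that, w.h.p., $cnI\preceq\nabla^2f\preceq CnI$ on $\mathcal B=\{\|v\|\le r\}$, and $f$ has exactly one stationary point $v_\circ$ in $\mathcal B$. It satisfies*

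$$m\|v_\circ\|^2=(1+o(1))\frac{d\bar\lambda}{n-m},\qquad f(0)-C\le f(v_\circ)\le f(0).$$

The second lemma counts all other stationary points, with a weight that also controls their likelihood. For $\delta>0$ and $u$ uniform on the unit sphere of $\mathbb R^m$, put

$$H_\delta=\delta^2(\Sigma_*+\delta^2I)^{-1},\qquad M(\delta)=e^L\,\mathbb E\,(u^TH_\delta u)^{d/2}\le e^L.\tag{4}$$

**Lemma 4.** *Assume the hypotheses of Theorem 2. Fix $\beta\in[0,2)$, with $\beta<1$ if $\Delta=0$. For every Borel set $\mathcal I\subseteq[r,\infty)$,*

$$\frac{\mathbb E\sum_{v:\,\nabla f(v)=0,\ \|v\|\in\mathcal I}e^{-\beta f(v)}}{\mathbb E\,e^{-\beta f(0)}}\le e^{o(n)}\Big(\frac{C\log n}{n}\Big)^{\Delta}\sup_{\delta\in\mathcal I}M(\delta)\det(I-H_\delta)^{\beta/2}+n^{-cn}.\tag{5}$$

The third lemma constructs the spurious maxima.

**Lemma 5.** *Let $\Sigma_*\succ0$ be arbitrary and fix $\epsilon>0$. If $0\le\Delta\log n\le(1-\epsilon)L$, then w.h.p. $f$ has at least $e^{L-\Delta\log n-o(n)}$ local minima. If $\Delta=-1$, then w.h.p. $R(v)$ has rank less than $m$ for some $v$.*

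The proofs of these results are in Appendix B.

## 3 The Maximum Likelihood Estimator

We now determine which local maximum is the highest.

**Theorem 6** (Result for the MLE)**.** *The following statements hold w.h.p. Parts (b) and (c) assume a noise floor.*

*(a) If $n\le m+d-1$, the likelihood is unbounded.*

*(b) If $n=m+d$, an MLE exists, and every MLE $\widehat w$ has $\operatorname{Error}(\widehat w)=(1+o(1))\,d\bar\lambda$.*

*(c) If $n\ge m+d+1$, the MLE is unique, equals $w_*-v_\circ$, and has $\operatorname{Error}(\widehat w)=(1+o(1))\,d\bar\lambda/(n-m)$.*

**Remarks**: The known-covariance rate in [1] is $d\bar\lambda/n$. Part (c) loses only the factor $n/(n-m)$, a kind of inflation that is classical for estimated weights [18]. The new point is that the global maximizer achieves this from the first surplus sample on. In part (b) it loses a factor $n$.

Part (c), and the location of the MLE in part (b), follow from Lemma 4. At $n=m+d$, however, the best spurious maxima tie with the correct one at the exponential precision of that lemma. A finer argument shows that they win.

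**Lemma 7.** *Let $n=m+d$ and let $\Sigma_*$ have a noise floor. Then w.h.p. $\min_vf(v)\le f(0)-\frac13\log n$.*

### 3.1 Alternating Minimization

Consider AltMin with the same $n$ samples in every step:

$$\widehat\Sigma_t=\frac1n\sum_i(y_i-X_iw_t)(y_i-X_iw_t)^T,\qquad w_{t+1}=\arg\min_w\sum_i\|\widehat\Sigma_t^{-1/2}(y_i-X_iw)\|^2.$$

**Corollary 8** (Result for AltMin)**.** *Assume the hypotheses of Theorem 2 and fix $\epsilon>0$. The following hold w.h.p.*

*(a) If $\Delta\log n\ge(1+\epsilon)L$, AltMin converges to the MLE from every initial point. If $\Delta\log n\le(1-\epsilon)L$, it has at least $e^{cn}$ fixed points.*

*(b) For any $n\ge m+d$, AltMin converges to $w_*-v_\circ$ from every $w_0$ with $\operatorname{Error}(w_0)\le cm\bar\lambda$. The OLS estimate is such a point if $\operatorname{tr}(\Sigma_*)=o(m^2\bar\lambda)$.*

**Remarks**: For $\Delta\ge1$, part (b) computes the MLE even among exponentially many local maxima. For $\Delta=0$, it misses the MLE, and its error is smaller than that of the MLE by a factor $d$.

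The proofs for this section are in Appendix C.

## A Technical Lemmas

**Lemma 9** (Gaussian matrices)**.** *Let $Z$ be a $b\times a$ standard Gaussian matrix, $a\le b$.*

*(a) [19] With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ are within $\sqrt a+t$ of $\sqrt b$.*

*(b) [20] $\mathbb P\big(s_{\min}(Z)\le t(\sqrt b-\sqrt{a-1})\big)\le Ct+e^{-cb}$.*

*(c) [21] $\operatorname{vol}(Z)$ is a product of independent variables $\chi_{b-a+1},\dots,\chi_b$. Each diagonal entry of $(Z^TZ)^{-1}$ has the law of $1/\chi^2_{b-a+1}$.*

Part (a) and a $\frac12$-net of the sphere show that w.h.p.

$$\|G(z)\|\le C\sqrt n\,\|z\|\quad\text{for all }z\in\mathbb R^d.\tag{6}$$

For $j\ge2$, $\log\chi_j^2$ has mean $\log(j-1)+O(j^{-2})$ and variance $O(1/j)$. Hence, for each $2\le a\le n$, w.h.p.

$$\prod_{j=a}^n\chi_j=n^{o(1)}\sqrt{(n-1)!/(a-2)!}.\tag{7}$$

Also $\mathbb E\chi_j^{\pm\beta}=j^{\pm\beta/2}(1+O(1/j))$. So, for $n\ge m+d$ and $0\le\beta\le2$, part (c) gives

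$$\mathbb Ee^{\beta f(0)}\cdot\mathbb Ee^{-\beta f(0)}\le C.\tag{8}$$

**Lemma 10.** *If $n\ge m+d$, then almost surely $f$ is smooth and $f(v)\to\infty$ as $\|v\|\to\infty$.*

*Proof.* For fixed nonzero $u$ and $(v_0,v)$, the equation $(v_0E+G(v))^Tu=0$ imposes $n$ independent linear conditions on the data. Up to scaling, these vectors range over a manifold of dimension $m+d-1<n$. So the data admitting a solution form a null set. By compactness, $s_{\min}(R(v))/\sqrt{1+\|v\|^2}$ is almost surely bounded away from zero. $\square$

**Determinant identities.** Let $R$ have rank $m$, and put $\Omega=(RR^T)^{-1}$ and $P=R^T\Omega R$. The first derivative of $\frac12\log\det RR^T$ in direction $A$ is $\langle\Omega R,A\rangle$. The second is

$$Q_R(A)=\operatorname{tr}\big(\Omega A(I-P)A^T\big)-\operatorname{tr}\big((AR^T\Omega)^2\big)=\sum_{i\le m<j}\omega_iA_{ij}^2-\sum_{i,j\le m}\sqrt{\omega_i\omega_j}\,A_{ij}A_{ji}.\tag{9}$$

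Here $\omega_1\ge\dots\ge\omega_m$ are the eigenvalues of $\Omega$, and the entries $A_{ij}$ are taken in the singular bases of $R$. The form $Q_R$ has trace $(q-1)\operatorname{tr}\Omega$ and norm at most $\omega_1$. For invertible $B$ we have $Q_{BR}(BA)=Q_R(A)$.

For a unit vector $u$ and $U=u^\perp$, writing a volume as base times height gives

$$e^{f(v)}=\operatorname{vol}\big(R(v)^T|_U\big)\cdot\min_{y\in U}\|R(v)^T(u+y)\|.\tag{10}$$

**Lemma 11** (following [16, 17])**.** *Let $n\ge m+d$ and $|\nu-n|\le2$. Let $x_1<\dots<x_m$ be the eigenvalues of an $m\times m$ Wishart matrix with identity scale and $\nu$ degrees of freedom. For measurable $\varphi\ge0$,*

$$\mathbb E\varphi(x_1)\le\kappa_{m,\nu}\int_0^\infty\varphi(x)\,x^{(\nu-m-1)/2}dx,\qquad\kappa_{m,\nu}=\frac{2^{(\nu-m-1)/2}\,\Gamma(\frac{\nu+1}2)}{\Gamma(\frac m2)\,\Gamma(\nu-m+1)}.$$

*If the expectation is restricted to $\{x_{j+1}<n^{3/4}\}$, with $j\ge1$ fixed, the bound may be multiplied by $C^nn^{-jq/8}$.*

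*Proof.* The joint density [21] is $\prod_ix_i^{(\nu-m-1)/2}e^{-x_i/2}\prod_{i<l}(x_l-x_i)$, divided by

$$(2^\nu/\pi)^{m/2}\prod_{i=1}^m\Gamma\big(\tfrac{\nu-i+1}2\big)\Gamma\big(\tfrac{m-i+1}2\big).$$

Since $x_l-x_1\le x_l$, it is at most $\kappa_{m,\nu}x_1^{(\nu-m-1)/2}$ times the density of $(x_2,\dots,x_m)$ with parameters $(m-1,\nu+1)$. This proves the first claim.

Now apply the same bound $j$ more times. By Stirling's formula, each new constant is at most $C^nn^{-q/2}$. Each new integral over $[0,n^{3/4}]$ is at most $n^{3q/8+C}$. $\square$

**Planting.** For $|\rho|<1$, the density of $\mathcal N(\rho x,(1-\rho^2)I_n)$ with respect to $\mathcal N(0,I_n)$ is the Mehler kernel

$$K_\rho(x,y)=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}.\tag{11}$$

We use it twice in the following way. Condition on a part $\mathcal F$ of the data, and draw $u\in\mathbb R^m$ and a uniform unit vector $\theta\in\mathbb R^d$. Put $\hat u=u/\|u\|$, and suppose that $g=G(\theta)^T\hat u$ is standard Gaussian given $(\mathcal F,u,\theta)$. Let $\xi\in\mathbb R^n$ and $h\in(0,1)$ be functions of $(\mathcal F,u,\theta)$, and put

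$$s=\sqrt{1-h^2},\qquad \ell=K_s(-\xi,g).$$

The *planted law* $\mathbb P_1$ of the data and $(u,\theta)$ has density $\ell$ with respect to their original law. Under $\mathbb P_1$,

$$T:=\xi+g=(1-s)\xi+h\zeta,\qquad 0\le1-s\le h^2.\tag{12}$$

Here $\zeta$ is standard Gaussian and independent of $\mathcal F$, $u$, $\theta$ and the remaining Gaussian coordinates of $G$, whose joint law is unchanged. If $\|\xi\|\le C\sqrt n$ w.h.p., then planting changes $G$ by a rank-one tensor of norm $O(\sqrt n)$, so (6) still holds.

We write $\operatorname{Av}$ for the average over $(u,\theta)$ and an independent copy $(u',\theta')$, with the data fixed. The vectors $g,g'$ have correlation $ab$, where $a=\langle\hat u,\hat u'\rangle$ and $b=\langle\theta,\theta'\rangle$. Composing three Gaussian transition kernels gives

$$\mathbb E[\ell\ell'\mid\mathcal F,u,\theta,u',\theta']=K_\rho(\xi,\xi'),\qquad\rho=ss'ab.\tag{13}$$

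## B Proofs of Claims from Section 2

*Proof of Theorem 2.* By Lemma 4 with $\beta=0$, the expected number of stationary points outside $\mathcal B$ is at most $e^{L+o(n)}(C\log n/n)^\Delta+n^{-cn}$. The first term is $e^{L-\Delta\log n+o(n)}$ if $\Delta\log n\le2L$, and is at most $e^{-L+o(n)}$ otherwise. Markov's inequality and Lemma 3 give the upper bound and uniqueness.

For the lower bound, apply Lemma 5 with arbitrarily small $\epsilon$. In the remaining range, use $N\ge1$, which follows from Lemma 10. $\square$

*Proof of Lemma 3.* Write $E=\Sigma_*^{1/2}Z$ and $\Omega_0=(EE^T)^{-1}$. Since $q\ge d$, the singular values of $Z$ are of order $\sqrt n$ w.h.p. Lemma 9(c), applied in an eigenbasis of $\Sigma_*$, and the noise floor then give, w.h.p.,

$$\|\Omega_0\|\le C/n,\qquad\tau_0:=\operatorname{tr}\Omega_0=(1+o(1))\operatorname{tr}(\Sigma_*^{-1})/q\ge c.\tag{14}$$

Condition on such an $E$. Then $\nabla f(0)\sim\mathcal N(0,\tau_0I_d)$. For unit $z$, the quantity $z^T\nabla^2f(0)z=Q_E(G(z))$ is a Gaussian quadratic form in $mn$ variables, with trace $(q-1)\tau_0$ and norm $O(1/n)$. By Bernstein's inequality it deviates from its mean by $n^{2/3}$ with probability at most $2e^{-cn^{4/3}}$. A net argument gives, w.h.p.,

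$$\|\nabla^2f(0)-q\tau_0I\|=O(n^{2/3}).$$

By (6), $\widetilde R=\Sigma_*^{-1/2}R(v)$ is within $C\sqrt n\|v\|$ of $Z$. For $\|v\|$ below a small constant, the first expression in (9) therefore gives

$$|Q_{\widetilde R}(A)-Q_Z(A)|\le C\|v\|\,\|A\|_F^2/n.$$

Take $A=\Sigma_*^{-1/2}G(z)$, for which $\|A\|_F\le Cn$. We obtain $\|\nabla^2f(v)-\nabla^2f(0)\|\le Cn\|v\|$. This proves the Hessian bounds for small $r$.

As $\|\nabla f(0)\|\le C\sqrt n$, strong convexity gives a unique stationary point in $\mathcal B$, with $\|v_\circ\|\le C/\sqrt n$ and $0\le f(0)-f(v_\circ)\le C$. The Hessian is $q\tau_0I+o(n)$ between $0$ and $v_\circ$. Hence $\|v_\circ\|^2=(1+o(1))\,d\tau_0/(q\tau_0)^2$, and (14) completes the proof. $\square$

*Proof of Lemma 4.* Fix $\iota\in(0,1)$ small enough that $p:=(\Delta+1-\beta)/2-\iota\ge\iota$.

**Step 1: The Kac–Rice formula.** By rotation invariance, consider $v=\delta e_1$ with $\delta\ge r$. Write $H=H_\delta$ and $k=\operatorname{tr}H$. Since $H\succeq\frac{r^2}{1+r^2}\Sigma_*^{-1}$, the noise floor gives $k\ge cn$.

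Put $S=R(v)/\delta$. Gaussian regression of $G_1$ on $S$ gives

$$S=H^{-1/2}Z,\qquad G_1=HS+A_1,\qquad A_1=(I-H)^{1/2}Z',$$

where $Z,Z',G_2,\dots,G_d$ are independent standard Gaussian matrices. Define

$$W=ZZ^T,\qquad\Omega=(SS^T)^{-1}=H^{1/2}W^{-1}H^{1/2},\qquad\tau=\operatorname{tr}\Omega,\qquad\sigma^2=\operatorname{tr}((I-H)\Omega)\le\tau.$$

Given $Z$, the coordinates $\delta\,\partial_lf=\langle\Omega S,G_l\rangle$ are independent. The first is $\mathcal N(k,\sigma^2)$ and the others are $\mathcal N(0,\tau)$.

In particular, $\nabla f(v)$ is a submersion as a function of the data. The Kac–Rice formula thus follows from the coarea formula, applied to the two projections of the manifold $\{(v,\text{data}):\nabla f(v)=0\}$; see [22, Section 13.2]. With $\mathcal H=\delta^2\nabla^2f(v)$, it says that the numerator in (5) equals

$$\frac{|\mathbb S^{d-1}|}{(2\pi)^{d/2}}\int_{\mathcal I}\mathbb E\left[e^{-\beta f(v)}\,\frac{e^{-k^2/2\sigma^2}}{\sigma\,\tau^{(d-1)/2}}\;\mathbb E\big(|\det\mathcal H|\;\big|\;Z,\nabla f(v)=0\big)\right]\frac{d\delta}{\delta}.\tag{15}$$

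**Step 2: The determinant.** For $z\in\mathbb R^d$ put $A=z_1A_1+\sum_{l\ge2}z_lG_l$. By (9),

$$z^T\mathcal Hz=Q_S(A)-z_1^2\operatorname{tr}H^2-2z_1\langle H\Omega S,A\rangle.$$

Hence $|z^T\mathcal Hz|\le(m+1)z_1^2+\widetilde Q(A)$, where

$$\widetilde Q(A)=\sum_{i\le m<j}\omega_iA_{ij}^2+\sum_{i,j\le m}\sqrt{\omega_i\omega_j}\,A_{ij}^2+\langle H\Omega S,A\rangle^2.$$

If $-B\preceq\mathcal H\preceq B$, then $|\det\mathcal H|\le\det B$. Together with Fischer's inequality, this gives

$$|\det\mathcal H|\le\big(m+1+\widetilde Q(A_1)\big)\det\big[\widetilde Q(G_l,G_{l'})\big]_{l,l'\ge2}.$$

The two factors are conditionally independent. For the first,

$$\widetilde Q(A_1)\le\sqrt{\omega_1}\,\|A_1\|_F\|\Omega^{1/2}A_1\|_F+\sigma^2\|Z'\|_F^2\le2\sigma\sqrt\tau\,\|Z'\|_F^2.$$

The conditional mean of $\|Z'\|_F^2$ is $mn-1+k^2/\sigma^2$. So the conditional mean of the first factor, multiplied by $\sigma^{-1}e^{-k^2/2\sigma^2}$, is at most

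$$Cn^2\sqrt\tau\,(1+k^2/\sigma^2)e^{-k^2/2\sigma^2}\le Cn^2\sqrt\tau\,\sigma^{2\iota}e^{-k^2/4\tau}.\tag{16}$$

Under the conditioning, $G_2,\dots,G_d$ are independent standard Gaussians on a common hyperplane. By Cauchy–Binet and interlacing, the second factor has mean at most $(d-1)!\,\tau^{d-1}\Xi$. Here $\Xi$ is the $(d-1)$-st elementary symmetric function of the eigenvalues of $\widetilde Q/\tau$.

Let $\tau'=\tau-\omega_1$. The coordinates $A_{11}$ and $A_{1j}$, $j>m$, contribute to $\widetilde Q$ a projection of rank $q+1$ multiplied by $\omega_1$. The rest of $\widetilde Q$ is positive semidefinite, with trace at most

$$q\tau'+(\sqrt{\omega_1}+\sqrt{m\tau'})^2-\omega_1+\tau\le2\tau+2n\tau'.$$

Therefore, for any $t>0$,

$$\Xi\le t^{1-d}\det(I+t\widetilde Q/\tau)\le t^{1-d}(1+t)^{q+1}e^{2t(1+n\tau'/\tau)}.$$

The choices $t=1$ and $t=\log n$ give

$$\Xi\le C^n\ \text{ always},\qquad\Xi\le e^{o(n)}(\log n)^\Delta\ \text{ if }\tau'\le n^{-1/4}\tau.\tag{17}$$

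**Step 3: Reduction to a Wishart integral.** We have $e^{2f(v)}=\det\Sigma_*\det W/\det(I-H)$. Weighting the law of $W$ by $(\det W)^{-\beta/2}$ turns it into the Wishart law with $\nu=n-\beta$ degrees of freedom. Write $\mathbb E_\nu$ for that expectation, and $x_1<\dots<x_m$ for the eigenvalues of $W$.

Next, $\sigma^2\le\operatorname{tr}(H(I-H))/x_1$. Treating each eigenvalue of $H$ separately gives

$$\int_0^\infty\big(\operatorname{tr}H(I-H)\big)^\iota\,\frac{d\delta}\delta\le Cm.$$

Put $\gamma=2^{-d/2}\Gamma(d)/\Gamma(d/2)\le(Cn)^{d/2}$. By (15) and (16), the left side of (5) is at most

$$n^C\sup_{\delta\in\mathcal I}\ \det(I-H)^{\beta/2}\cdot\gamma\,\mathbb E_\nu\big[x_1^{-\iota}\,\tau^{d/2}e^{-k^2/4\tau}\,\Xi\big].\tag{18}$$

Stirling's formula gives

$$\frac{\Gamma(\frac{m+d}2)}{\Gamma(\frac m2)\Gamma(\frac d2)}=n^{O(1)}e^L,\qquad\gamma\,\kappa_{m,\nu}\le n^Ce^L(C/n)^{\Delta/2}.\tag{19}$$

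For $1\le B\le n$, Lemma 11 and $k\ge cn$ now imply

$$\gamma\,\mathbb E_\nu\big[x_1^{-\iota-d/2}e^{-k^2x_1/4B}\big]\le\gamma\,\kappa_{m,\nu}\,\Gamma(p)\Big(\frac{4B}{k^2}\Big)^p\le n^Ce^L\Big(\frac Cn\Big)^\Delta B^{\Delta/2}.\tag{20}$$

**Step 4: Four cases.** The eigenvector $u$ of $W$ belonging to $x_1$ is uniform and independent of the eigenvalues. Moreover,

$$\tau=\frac{u^THu}{x_1}+\tau'',\qquad\tau'\le\tau''\le\sum_{j\ge2}\frac1{x_j}.$$

We split $\gamma\,\mathbb E_\nu[\cdots]$ in (18) into four parts, using that $\tau^{d/2}e^{-k^2/4\tau}$ increases with $\tau$.

1. If $\tau\le\sqrt n$, then $e^{-k^2/4\tau}\le e^{-cn^{3/2}}$. As $\mathbb E_\nu x_1^{-\iota}\le C^n$, this part is at most $n^{-cn}$.
2. If $\tau>\sqrt n$ and $x_2\ge n^{3/4}$, then $\tau''\le n^{-1/4}\tau$. So $\tau\le(1+2n^{-1/4})\,u^THu/x_1\le2/x_1$. By (17) and (20) with $B=2$, this part is at most $e^{o(n)}(C\log n/n)^\Delta M(\delta)$.
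3. If $\tau>\sqrt n$ and $x_2<n^{3/4}\le x_7$, then $\tau\le12/x_1$. Use (20) with $B=12$ and the last claim of Lemma 11 with $j=1$. This part is at most $C^nn^{-q/8}$.
4. If $x_7<n^{3/4}$, use $\tau\le m/x_1$, $B=m$ and $j=6$. This part is at most $C^nm^{q/2}n^{-3q/4}$.

Since $q\ge cn$, the last two parts are at most $n^{-cn}$. Substituting in (18) proves (5). $\square$

*Proof of Lemma 5.* In both cases $-1\le\Delta\le Cn/\log n$. Set

$$\alpha=\frac1{\log n},\qquad\mu=\frac{\Delta+2}{n\log^3n},\qquad r_0=\frac\mu n,\qquad h=\mu^2r_0.$$

Then $h^{-(\Delta+7)}=n^\Delta e^{o(n)}$.

Rotate and rescale so that $e_1$ is a top eigenvector of $\Sigma_*$, with eigenvalue $\alpha^2$. Let $\mathcal F$ consist of $E$ and the first rows of all the $G_l$. Draw $u$ uniformly from the unit sphere of $e_1^\perp$, and put $\bar u=u+\alpha e_1$. We plant with width $h$ and

$$\xi=E^T\bar u+\alpha\,G(\theta)^Te_1,\qquad\text{so that}\qquad T=R(\theta)^T\bar u.$$

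On an $\mathcal F$-measurable event $\mathcal E$ of high probability, $\|\xi\|\le C\alpha\sqrt n$ for all $(u,\theta)$.

**Step 1: A planted point is near a local minimum.** All statements in this step hold w.h.p. under $\mathbb P_1$. By (12), $\|T\|\le C\mu^2r_0\sqrt n$. For $y\in U=u^\perp$ and $z\in\mathbb R^d$,

$$R(\theta+z)^T(\bar u+y)=T+J(y,z)+G(z)^Ty,\qquad J(y,z)=R(\theta)^Ty+G(z)^T\bar u.\tag{21}$$

Write $z=t\theta+z'$ with $z'\perp\theta$. Then $J(y,z)=tT+J_0(y,z)$, where

$$J_0(y,z)=E^T(y-t\bar u)+G(\theta)^Ty+G(z')^T\bar u.$$

The $n\times(m+d-1)$ matrix $J_0$ does not involve the planted coordinates. Given $(u,\theta)$, its rows are i.i.d. centered Gaussians. Their variance in direction $(y,z)$ is at least

$$\alpha^2(y_1-t\alpha)^2+\|y\|^2+\|z'\|^2\ge c\alpha^4\|(y,z)\|^2.$$

Apply Lemma 9(b) with parameter $(\log n)^{-1/2}$. It gives $s_{\min}(J_0)\ge2\mu\sqrt n$, and hence $s_{\min}(J)\ge\mu\sqrt n$.

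Suppose $\Delta\ge0$, and let $\|z\|=r_0$. By (6), for every $y\in U$ the vector in (21) has norm at least

$$(\mu-Cr_0)\sqrt n\,\|(y,z)\|-\|T\|\ge\tfrac12\mu r_0\sqrt n.$$

Since $\bar u+U=u+U$, the second factor in (10) is at least $c/\mu$ times larger at $\theta+z$ than at $\theta$.

By Lemma 9(a), $s_{\min}(R(\theta)^T|_U)\ge c\sqrt n$. So Weyl's inequality shows that the logarithm of the first factor in (10) changes by at most $Cmr_0=o(1)$. Thus $f(\theta+z)>f(\theta)$ whenever $\|z\|=r_0$, and $f$ has a local minimum within $r_0$ of $\theta$.

Suppose instead that $\Delta=-1$. Then $J$ is invertible. On the ball of radius $r_0$, the map $(y,z)\mapsto-J^{-1}(T+G(z)^Ty)$ takes values of norm at most $C(\mu^2r_0+r_0^2)/\mu\le r_0$. By Brouwer's theorem it has a fixed point. There (21) vanishes, so $R(\theta+z)$ has rank less than $m$.

Call $(u,\theta)$ *good* if the relevant one of these two conclusions holds. We have shown that

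$$\mathbb E\operatorname{Av}[\ell\,\mathbf 1_{\text{not good}}]=\mathbb P_1(\text{not good})=o(1).\tag{22}$$

**Step 2: The second moment.** On $\mathcal E$, (11) bounds the kernel in (13) by

$$(1-\rho^2)^{-n/2}e^{C\alpha^2n|ab|},\qquad\rho=(1-h^2)ab.$$

The overlaps $a,b$ have joint density at most $Cn(1-a^2)^{(m-4)/2}(1-b^2)^{(d-3)/2}$. Put

$$t=\max(a^2,b^2),\qquad x=\frac{1-a^2}{1-a^2b^2},\qquad y=\frac{1-b^2}{1-a^2b^2}.$$

Then $x,y\le1$ and $x+y=1+\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\le2-t$. The kernel times the density is at most

$$Cn\;x^{(m-4)/2}y^{(d-3)/2}\,(1-\rho^2)^{-(\Delta+7)/2}\,e^{C\alpha^2nt}.\tag{23}$$

We integrate over three ranges.

- If $t\le n^{-2/3}$, the kernel is at most $(1+o(1))e^{C\alpha^2n(a^2+b^2)}$. This has mean $1+o(1)$, because $\sqrt na$ and $\sqrt nb$ are sub-Gaussian and $\alpha\to0$.
- If $n^{-2/3}<t\le1-\alpha$, use $xy\le e^{-t}$ and $-\log(1-\rho^2)\le Ct\log\log n$. Then (23) is at most $Cne^{-cnt}=o(1)$.
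- If $t>1-\alpha$, then $x+y\le1+\alpha$. The weighted AM–GM inequality gives $x^{(m-4)/2}y^{(d-3)/2}\le e^{-L+o(n)}$. As $1-\rho^2\ge h^2$, (23) is at most $e^{-L+\Delta\log n+o(n)}=o(1)$.

Given $\mathcal F$ in $\mathcal E$, the variable $\operatorname{Av}[\ell]$ therefore has mean $1$ and variance $o(1)$. By (22), $\operatorname{Av}[\ell\,\mathbf 1_{\text{good}}]\ge\frac12$ w.h.p. This proves the claim for $\Delta=-1$.

For $\Delta\ge0$, we may assume that the number $N$ of local minima is finite. Assign each good pair to a local minimum within $r_0$ of $\theta$. Two pairs assigned to the same minimum have $t>1-\alpha$. By Cauchy–Schwarz, the third range above, and Markov's inequality, w.h.p.

$$\tfrac14\le N\operatorname{Av}[\ell\ell'\,\mathbf 1_{t>1-\alpha}]\le Ne^{-L+\Delta\log n+o(n)}.\qquad\square$$

## C Proofs of Claims from Section 3

*Proof of Theorem 6.* For (a), add independent samples until there are $m+d-1$. Lemma 5 gives $v$ and $u\ne0$ with $R(v)^Tu=0$, and this persists when the added samples are removed. Letting $\Sigma$ degenerate in direction $u$ sends (2) to infinity.

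For (b) and (c), an MLE exists by Lemma 10. It corresponds to a stationary point with $f(v)\le f(0)$. By (8), w.h.p. $e^{-\beta f(0)}\ge n^{-1}\mathbb Ee^{-\beta f(0)}$. So if the right side of (5) is at most $e^{-cn}$, Markov's inequality shows that w.h.p. no MLE has $\|v\|\in\mathcal I$.

We need a second bound on $M$. For $g\sim\mathcal N(0,I_m)$,

$$\mathbb E(g^TH_\delta g/2)^{d/2}=\frac{\Gamma(\frac{m+d}2)}{\Gamma(\frac m2)}\,\mathbb E(u^TH_\delta u)^{d/2}.$$

Also $(zy)^{d/2}\le\Gamma(\frac d2+1)e^{zy}$ for $y,z\ge0$. Together with (19), these give

$$M(\delta)\le n^Cz^{-d/2}\det(I-zH_\delta)^{-1/2},\qquad0<z<1/\|H_\delta\|.\tag{24}$$

For (c), take $\beta=3/2$, $z=1$ and $\mathcal I=[r,\infty)$. Then

$$M(\delta)\det(I-H_\delta)^{3/4}\le n^C\det(I-H_\delta)^{1/4}\le n^Ce^{-\operatorname{tr}(H_\delta)/4}\le e^{-cn}.$$

So every MLE lies in $\mathcal B$, and Lemma 3 applies.

For (b), Lemmas 3 and 7 show that w.h.p. no MLE lies in $\mathcal B$. Put $t_j=\delta^2/\lambda_j(\Sigma_*)$, so that $\det(I-H_\delta)=\prod_j(1+t_j)^{-1}$. Fix $\epsilon>0$ and let

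$$\mathcal I=\Big\{\delta\ge r:\ \Big|\sum_jt_j-d\Big|\ge\epsilon d\Big\}.$$

By the noise floor, at least $c_0m/2$ eigenvalues of $\Sigma_*$ are at most $2/c_0$. So there is a constant $D$ such that $M(\delta)\det(I-H_\delta)^{1/4}\le e^{-L}$ for all $\delta\ge D$.

For $\delta\le D$, the $t_j$ are bounded. For $z$ close to $1$, (24) gives

$$2\log\big(M(\delta)\det(I-H_\delta)^{1/2}\big)\le C\log n-d\log z-\sum_j\log\big(1-(z-1)t_j\big).$$

The right side is at most $C\log n+(z-1)(\sum_jt_j-d)+C(z-1)^2n$. For $\delta\in\mathcal I$, choose $z-1$ to be a small constant of the appropriate sign. The bound is then at most $-cn$.

Since $\det(I-H_\delta)\ge e^{-mD^2}$ for $\delta\le D$, some fixed $\beta\in(\frac12,1)$ makes the supremum in (5) at most $e^{-cn}$. As $\epsilon$ was arbitrary, every MLE has $\|v\|^2\operatorname{tr}(\Sigma_*^{-1})=(1+o(1))d$. This is (b). $\square$

*Proof of Lemma 7.* Let $\mathcal F$ consist of $E$, and draw $u\sim\mathcal N(0,\Omega_0)$, where $\Omega_0=(EE^T)^{-1}$. We plant with

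$$\xi=E^Tu,\qquad\delta=1/\|u\|,\qquad h=\det(I+\delta^2\Sigma_*^{-1})^{-1/2}.$$

Thus $\xi$ is standard Gaussian in the $m$-dimensional row space of $E$, and

$$T(u,\theta)=E^Tu+G(\theta)^T\hat u=R(\delta\theta)^Tu.$$

Suppose $E$ satisfies (14). By Gaussian concentration, the norms of $u$ and of its projection on any given hyperplane then lie in $[c,C]$, except with probability $e^{-cn}$.

Call $(E,u)$ *regular* if (14) holds, $c\le\|u\|\le C$, $u^T\Sigma_*u\le C$ and $\|\xi\|^2\le2n$. This holds w.h.p.; for the third condition, note that $\Sigma_*^{1/2}u$ has covariance $(ZZ^T)^{-1}$ when $E=\Sigma_*^{1/2}Z$. For a regular pair, the noise floor gives $h\le e^{-cn}$.

Steps 1–3 below hold w.h.p. under $\mathbb P_1$.

**Step 1: The Jacobian.** Let $U=u^\perp$, with orthogonal projection $P_U$. The differential of $T$ at $(u,\theta)$ is the $n\times(n-1)$ matrix

$$J(y,z)=E^Ty+\delta\,G(\theta)^TP_Uy+G(z)^T\hat u,\qquad y\in\mathbb R^m,\quad z\perp\theta.$$

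It is independent of $\zeta$. Its restriction to $U$ is $A_0=R(\delta\theta)^T|_U$.

The density of $u$ given $E$ is

$$(2\pi)^{-m/2}\,e^{f(0)}\,e^{-\|E^Tu\|^2/2}.\tag{25}$$

Let $\mathbb P_2$ be $\mathbb P_1$ reweighted by $e^{-f(0)}/\mathbb Ee^{-f(0)}$. By (8) and Cauchy–Schwarz, $\mathbb P_1(\mathcal A)\le C\,\mathbb P_2(\mathcal A)^{1/2}$ for every event $\mathcal A$. So it suffices to control $J$ under $\mathbb P_2$, for $u$ with $c\le\|u\|\le C$ and $u^T\Sigma_*u\le C$.

Under $\mathbb P_2$, given $(u,\theta)$, the columns of $E$ are i.i.d. centered Gaussians with covariance $(\Sigma_*^{-1}+uu^T)^{-1}\succeq c\Sigma_*$. The rows of $J$ are therefore i.i.d. centered Gaussians with covariance $\mathcal C\oplus I_{d-1}$, where

$$\mathcal C=(\Sigma_*^{-1}+uu^T)^{-1}+\delta^2P_U.$$

We have $c(\Sigma_*+\delta^2I)\preceq\mathcal C\preceq\Sigma_*+\delta^2I$, and the last two matrices differ by rank at most two. Consequently

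$$\mathcal C\succeq cI,\qquad\det\mathcal C\ge ch^{-2}\det\Sigma_*,\qquad\det(\mathcal C|_U)=\hat u^T\mathcal C^{-1}\hat u\cdot\det\mathcal C\le Ch^{-2}\det\Sigma_*.$$

By Lemma 9(c), the Gaussian parts of $\operatorname{vol}(J)$ and $\operatorname{vol}(A_0)$ have the laws of $\prod_{j=2}^n\chi_j$ and $\prod_{j=d+2}^n\chi_j$. Under $\mathbb P_1$, $e^{f(0)}$ has the law of $(\det\Sigma_*)^{1/2}\prod_{j=d+1}^n\chi_j$. Lemma 9(b) and (7) now give

$$s_{\min}(J)\ge\frac1n,\qquad h\operatorname{vol}(A_0)\le n^{-1/2+o(1)}e^{f(0)},\qquad h\operatorname{vol}(J)\ge n^{-o(1)}\sqrt{(d-1)!}\;e^{f(0)}.\tag{26}$$

**Step 2: The planted peak is high.** Near $(u,\theta)$, use the coordinates

$$u'=u+y,\qquad\theta'=z+\sqrt{1-\|z\|^2}\,\theta.$$

The term $E^Tu$ is linear, so (6) bounds the second derivative of $T$ by $C\sqrt n$.

Let $e$ be a unit normal to the range of $J$. By (12) and the independence of $J$ and $\zeta$,

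$$\|T\|\le Ch\sqrt n,\qquad|\langle e,T\rangle|\le h\log n.$$

A step of length at most $n^2h$ cancels, to first order, the part of $T$ in the range of $J$. Since $h\le e^{-cn}$, it leads to a point $(u_1,\theta_1)$ with $\|T(u_1,\theta_1)\|\le2h\log n$.

Put $v_1=\theta_1/\|u_1\|$. The matrix $R(v_1)^T|_U$ is exponentially close to $A_0$, and $s_{\min}(A_0)\ge1/n$. Applying (10) with the vector $u_1/\langle u_1,\hat u\rangle\in\hat u+U$ gives

$$e^{f(v_1)}\le C\operatorname{vol}(A_0)\,h\log n\le n^{-1/3}e^{f(0)}.\tag{27}$$

**Step 3: The planted peak has little weight.** Call $(u',\theta')$ *near* $(u,\theta)$ if $\|\theta'-\theta\|\le n^{-10}$ and $\min_\pm\|u'\pm u\|\le n^{-10}$. Let $V_{\rm near}$ be the average of $\ell'\,\mathbf 1_{\rm near}$ over $(u',\theta')$. The two signs contribute equally, so consider $u'$ close to $u$.

On this set $h'/h=1+O(n^{-9})$. By the symmetry of (11),

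$$\ell'=(h')^{-n}\exp\Big(\frac{\|\xi'\|^2}2-\frac{\|T'-(1-s')g'\|^2}{2h'^2}\Big),\qquad\|(1-s')g'\|\le Ch^2\sqrt n.$$

So $\ell'$ times the density (25) of $u'$ is at most $C(2\pi)^{d/2}e^{f(0)}\phi(T')$. Here $\phi$ is the density of $\mathcal N(0,(1+1/n)^2h^2I_n)$.

The factor of $\phi$ in direction $e$ is at most $1/h$. The remaining factor is a probability density on $e^\perp$. For $\|y\|,\|z\|\le n^{-10}$, the differential of $P_{e^\perp}T$ is within $n^{-9}$ of $J$. By (26), this map is injective there and its Jacobian is at least $\frac12\operatorname{vol}(J)$. Changing variables,

$$V_{\rm near}\le\frac{C(2\pi)^{d/2}e^{f(0)}}{|\mathbb S^{d-1}|\,h\operatorname{vol}(J)}\le n^{o(1)}\,\frac{2^{d/2}\Gamma(d/2)}{\sqrt{\Gamma(d)}}=n^{-1/4+o(1)}\le n^{-1/5}.\tag{28}$$

The equality follows from the duplication formula.

**Step 4: Pairs that are not near.** Fix $E$ satisfying (14). We claim that

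$$\operatorname{Av}\big[K_\rho(\xi,\xi')\,\mathbf 1\{\text{both regular, not near}\}\big]\le1+o(1),\qquad\rho=ss'ab.\tag{29}$$

There are three cases.

*Case 1: $1-\rho^2\le n^{-30}$.* Then $|b|\ge1-n^{-30}$. If $\|u'-\operatorname{sign}(\rho)u\|\le n^{-10}$, then $a$ has the sign of $\rho$. This forces $b>0$, so the pair is near.

Otherwise $\|\xi'-\rho\xi\|\ge n^{-10}/2$, since $s_{\min}(E)\ge1$. With $x=(1-\rho^2)^{-1}\ge n^{30}$, we get

$$K_\rho(\xi,\xi')\le\exp\big(\tfrac n2\log x+n-\tfrac18n^{-20}x\big)=o(1).$$

*Case 2: $1-\rho^2>n^{-30}$ and $|b|\ge n^{-1/2}\log n$.* In this range $|\partial_\rho\log K_\rho|\le n^C$. Rounding $\rho$ toward zero to a fixed grid of polynomial size gives

$$K_\rho(\xi,\xi')\le2\sum_{\varrho}K_\varrho(\xi,\xi')\,\mathbf 1\{|\varrho|\le|ab|\},$$

where every grid point has $1-\varrho^2>n^{-30}$.

For fixed $\varrho$, the kernel $K_\varrho$ is $(1-\varrho^2)^{-d/2}$ times the relative density of the law $\mathbb P_\varrho$ under which

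$$u'=\varrho u+\sqrt{1-\varrho^2}\,u'',$$

with $u''$ an independent copy of $u$. So the term for $\varrho$ contributes at most

$$n^C\int_{|b|\ge n^{-1/2}\log n}\Big(\frac{1-b^2}{1-\varrho^2}\Big)^{(d-3)/2}\,\mathbb P_\varrho(|\varrho|\le|ab|)\,db.$$

The ratio is at most $1$ wherever the probability is nonzero. Except with $\mathbb P_\varrho$-probability $e^{-cn}$,

$$1-a^2=(1-\varrho^2)\|P_Uu''\|^2/\|u'\|^2\ge c(1-\varrho^2).$$

If this holds and $|\varrho|\le|ab|$, then

$$1-\varrho^2\ge1-b^2+b^2(1-a^2)\ge1-b^2+cb^2(1-\varrho^2),$$

so the ratio is at most $1-cb^2$. The integrand is therefore at most $e^{-cn}+e^{-c\log^2n}$, and the sum over the grid is $o(1)$.

*Case 3: $|b|<n^{-1/2}\log n$.* By (11),

$$K_\rho(\xi,\xi')\le\exp\big(a^2\log^2n+2|a|\,|\langle\xi,\xi'\rangle|\,n^{-1/2}\log n\big).$$

The right side is $1+o(1)$ when $|a|\le n^{-1/3}$ and $|\langle\xi,\xi'\rangle|\le n^{3/5}$.

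Given a regular $u$, the products $\langle u,u'\rangle$ and $\langle\xi,\xi'\rangle$ are centered Gaussians with variances at most $C/n$ and $2n$. So the exceptional regular pairs have probability at most $e^{-cn^{1/5}}$. On regular pairs, the right side has second moment at most $e^{C\log^2n}$. By Cauchy–Schwarz the exceptional pairs contribute $o(1)$. This proves (29).

**Step 5: Conclusion.** Let $\mathcal G$ be the event that $(E,u)$ is regular, $\min f\le f(0)-\frac13\log n$ and $V_{\rm near}\le n^{-1/5}$. Put $V=\operatorname{Av}[\ell\,\mathbf 1_{\mathcal G}]$.

By (27) and (28), $\mathbb EV=\mathbb P_1(\mathcal G)=1-o(1)$. In $\mathbb EV^2$, near pairs contribute at most $n^{-1/5}$. The other pairs contribute at most $1+o(1)$, by (13) and (29). Under the original law of the data, therefore,

$$\mathbb P\big(\min f\le f(0)-\tfrac13\log n\big)\ge\mathbb P(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge1-o(1).\qquad\square$$
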